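\documentclass[12pt,reqno]{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}

\title{Convergence and Failure of Hypergradient Descent without Safeguards on Smooth Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hypergradient descent adapts the learning rate of gradient descent using the inner product of consecutive gradients. Its known guarantees on general convex objectives rely on safeguards, such as rejecting uphill steps or phasing out the adaptation. We determine whether it converges without them, for its three standard scalar updates with exact gradients and hyper-learning rate $\beta$. (i) The additive update converges on all $L$-smooth, $G$-Lipschitz convex losses from every initialization if and only if $\beta<2/(LG^{2})$. (ii) On quadratics of condition number $\kappa\ge10$, the normalized and multiplicative updates attain the rate $(\kappa-1)/(\kappa+1)$ of optimally tuned gradient descent from every initial learning rate. The multiplicative update needs no information about the problem, and its worst-case prefactor $\exp(\Theta(\beta^{-1}\log^{2}\kappa))$ does not depend on the dimension. (iii) The same two updates fail beyond quadratics. For each, there is a fixed smooth, strongly convex function on $\R^{2}$ on which it fails to converge from an open set of initial points, however small $\beta$ and the initial learning rate are. Normalizing the hypergradient thus gains the tuned rate and loses global convergence.
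\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

The learning rate of gradient descent can be adjusted during training by a second gradient step. The derivative of the next loss with respect to the current learning rate is minus the inner product of two consecutive gradients, so this adjustment is almost free. The method goes back to \citet{almeida1999}. It became widely known as \emph{hypergradient descent} (HD) through \citet{baydin2018}, who proposed an additive and a multiplicative update and found that HD greatly reduces the need to tune the initial learning rate. A third update divides the hypergradient by the squared gradient norm, and is the form studied in the recent literature \citep{gao2024,chu2025a}.

Most of the available theory concerns modified algorithms. \citet{baydin2018} prove convergence on smooth convex functions with bounded gradients for a variant that gradually replaces the adapted learning rate by a fixed one below $1/L$. \citet{gao2024} and \citet{chu2025a} interpret the normalized update as online gradient descent and derive global rates, after adding a \emph{null step} that rejects every iterate with a larger loss. For the method without safeguards, \citet{rubio2017} established convergence on convex quadratics; see also the account in \citet[Section~1.1]{chu2025a}.

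The main difficulty is that HD is far from being a descent method. \citet{chu2025a} report a quadratic on which the loss reaches $10^{30}$ and then decreases quickly. They interpret this as the warm-up of an online learner that converges in the end, but their theorems cover the algorithm with null steps. Moreover, HD optimizes the loss one step ahead, and such greedy tuning need not be good over a long run \citep{wu2018}. This leaves the following problem.
\begin{quote}
\emph{Does hypergradient descent converge on smooth convex objectives when no safeguard is added, and is it then as fast as gradient descent with an optimally tuned learning rate?}
\end{quote}

\subsection{This Study}

We resolve this problem for a scalar learning rate and exact gradients. The answer depends on which update is used.
\begin{itemize}[leftmargin=*]
\item \textbf{A sharp threshold for the additive update}: On smooth convex losses with bounded gradients, the class considered by \citet{baydin2018}, the unmodified algorithm converges from every initialization exactly when $\beta<2/(LG^{2})$. We also give an $O(1/T)$ bound and a condition that covers unbounded gradients (Theorem~\ref{thm:additive}).
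\item \textbf{The tuned rate for the normalized and multiplicative updates}: On quadratics, both updates stay within a constant factor of optimally tuned gradient descent at all horizons (Theorem~\ref{thm:quadratic}; Corollary~\ref{cor:oracle}). The rate is optimal for both, and the order of the exponent in the prefactor is optimal for the multiplicative update (Proposition~\ref{prop:sharp}). The rate extends locally to any nondegenerate minimum (Theorem~\ref{thm:local}).
\item \textbf{Failure of global convergence}: Neither of these two updates converges on all smooth, strongly convex functions. Small or decaying hyper-learning rates and small initial learning rates do not help (Theorem~\ref{thm:trap}). The multiplicative update can even diverge from almost every initialization (Proposition~\ref{prop:diverge}).
\end{itemize}

The results have two consequences for existing theory. First, the null step cannot be removed from the guarantees of \citet{gao2024} and \citet{chu2025a}. Second, it is unnecessary on quadratics, where the method without it contracts the objective gap by about $1-4/\kappa$ per step. For comparison, the worst-case factor supplied by \citet[Theorem~3.1]{chu2025a} with null steps is about $1-1/\kappa$.

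Appendix~\ref{app:related} discusses further literature and the origins of the techniques we use.

\section{Problem Setup and Tuning Benchmark}

\subsection{Update rules}

Let $f:\R^{d}\to\R$ be differentiable. We call $f$ $L$-smooth if $\nabla f$ is $L$-Lipschitz. Given $x_{0}$ and $\eta_{0}>0$, HD generates
\[
 x_{t+1}=x_{t}-\eta_{t}g_{t},\qquad g_{t}=\nabla f(x_{t}),\qquad h_{t}=\langle g_{t+1},g_{t}\rangle .
\]
The quantity $-h_{t}$ is the derivative of $\eta\mapsto f(x_{t}-\eta g_{t})$ at $\eta_{t}$. For a hyper-learning rate $\beta>0$, the \emph{additive}, \emph{normalized}, and \emph{multiplicative} updates are
\begin{align}
 \eta_{t+1}&=\eta_{t}+\beta h_{t},\tag{A}\label{eq:A}\\
 \eta_{t+1}&=\eta_{t}+\beta h_{t}/\|g_{t}\|^{2},\tag{N}\label{eq:N}\\
 \eta_{t+1}&=\eta_{t}(1+\beta c_{t}),\qquad c_{t}=h_{t}/(\|g_{t+1}\|\,\|g_{t}\|).\tag{M}\label{eq:M}
\end{align}
No step is rejected and no learning rate is clipped. If a gradient vanishes, the method stops and its state is held constant from then on. We call \eqref{eq:N} and \eqref{eq:M} \emph{scale-free}, because they do not change when $g_{t}$ and $g_{t+1}$ are multiplied by a common positive number.

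\subsection{Quadratic objectives and the tuned learning rate}

Suppose $f$ is quadratic with Hessian $H$, where $0\prec\mu I\preceq H\preceq LI$. Then
\begin{equation}\label{eq:dynamics}
 g_{t+1}=(I-\eta_{t}H)g_{t},\qquad
 h_{t}=(1-\eta_{t}R_{t})\|g_{t}\|^{2},\qquad
 R_{t}:=\frac{\langle g_{t},Hg_{t}\rangle}{\|g_{t}\|^{2}}\in[\mu,L].
\end{equation}
We write $P_{\lambda}$, $P_{\le\ell}$, and $P_{\ge\ell}$ for the spectral projectors of $H$ onto the eigenvalues equal to $\lambda$, at most $\ell$, and at least $\ell$. Set
\[
 \kappa=\frac{L}{\mu},\qquad \eta_{*}=\frac{2}{L+\mu},\qquad q=\frac{\kappa-1}{\kappa+1}.
\]
The constant learning rate $\eta_{*}$ contracts the gradient by $q$ per step \citep[Section~4.2.1]{saad2003}. No constant learning rate has a better exponent, because $\max\{|1-\eta\mu|,|1-\eta L|\}\ge q$ for every $\eta$. Indeed, this inequality gives
\begin{equation}\label{eq:benchmark}
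 \inf_{\eta\in\R}\|(I-\eta H)^{T}g_{0}\|\ge\alpha\,q^{T}\|g_{0}\|,
 \qquad
 \alpha:=\frac{\min\{\|P_{\mu}g_{0}\|,\|P_{L}g_{0}\|\}}{\|g_{0}\|}.
\end{equation}
\citet{sakai2026} give the precise long-horizon form of this fact for the training loss. The left side of \eqref{eq:benchmark} is our benchmark: a learning rate tuned separately for each instance and each horizon.

\section{Main results}

\subsection{Global convergence of the additive update}

For a convex, $L$-smooth $f$ with $f_{*}=\inf f>-\infty$, define
\[
 V_{t}=f(x_{t})-f_{*}+\frac{1}{2\beta}\Big(\eta_{t}-\frac1L\Big)^{2}.
\]

\begin{theorem}[Sharp threshold for the additive update]\label{thm:additive}
Let $f$ be convex, $L$-smooth, and bounded below. Run \eqref{eq:A} under one of the following conditions:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\|\nabla f\|\le G$ everywhere and $\beta LG^{2}<2$, with $x_{0}$ and $\eta_{0}>0$ arbitrary;
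\item $(L\eta_{0}-1)^{2}+2\beta L^{2}(f(x_{0})-f_{*})\le1$.
\end{enumerate}
Then $\sum_{t}\|g_{t}\|^{2}<\infty$, the learning rates converge, and $f(x_{t})\to f_{*}$. If $f$ has a minimizer, then $x_{t}$ converges to one. Under \textup{(b)}, or under \textup{(a)} with $\beta LG^{2}\le1$, every $z\in\R^{d}$ and $T\ge1$ satisfy
\begin{equation}\label{eq:additive-rate}
 \min_{t<T}f(x_{t})-f(z)\le
 \frac{\|x_{0}-z\|^{2}+2LV_{0}\big(L^{-1}+\sqrt{2\beta V_{0}}\big)^{2}}{2T\min\{\eta_{0},L^{-1}\}} .
\end{equation}
Conversely, if $\beta LG^{2}\ge2$, then \eqref{eq:A} has a periodic orbit with $\|g_{t}\|=G$ on the one-dimensional Huber loss with parameters $L$ and $G$.
\end{theorem}

Condition (a) covers logistic regression. It allows $\eta_{0}$ to exceed the stability limit $2/L$ by any amount, so the update itself corrects a learning rate at which gradient descent may not converge.

\begin{remark}[Limitations of the additive update]\label{rem:additive}
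With unbounded gradients, some restriction such as (b) is needed. On $f(x)=Lx^{2}/2$, the variables $z_{t}=1-\eta_{t}L$ and $s_{t}=\beta Lg_{t}^{2}$ obey $z_{t+1}=(1-s_{t})z_{t}$ and $s_{t+1}=z_{t}^{2}s_{t}$. They diverge whenever $|z_{0}|\ge1$ and $s_{0}\ge3$. Also, the adaptation fades as the gradients shrink. The proof shows that $V_{t}$ is nonincreasing, so a run with $\eta_{0}=1/L$ keeps $|\eta_{t}-1/L|\le\sqrt{2\beta(f(x_{0})-f_{*})}$. When the initial gap is small, it does not approach $\eta_{*}$.
\end{remark}

\subsection{The tuned rate for the scale-free updates}

The scale-free updates have neither limitation on quadratics. We work in the following range.

\begin{assumption}[Parameter range]\label{asmp:range}
The numbers $0<\mu<L$ satisfy $\kappa\ge10$. Either \eqref{eq:M} is run with $\beta\le1/10$, and we set $b=\beta$, or \eqref{eq:N} is run with $\beta\le1/L$, and we set $b=\beta\mu$.
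\end{assumption}

Since $\mu$ is only a lower bound on the spectrum, better conditioned problems are covered with $\mu=L/10$. For \eqref{eq:M}, the condition on $\beta$ involves no property of $f$.

\begin{theorem}[Tuned rate on quadratics]\label{thm:quadratic}
There is an absolute constant $C$ with the following property. Suppose Assumption~\ref{asmp:range} holds and $f$ is quadratic with $\mu I\preceq H\preceq LI$. Then, in every dimension and for all $x_{0}$, $\eta_{0}>0$, and $t\ge0$,
\[
 \|g_{t}\|\le\exp(C\Lambda/b)\,q^{t}\,\|g_{0}\|,
 \qquad
 \Lambda:=\log^{2}\kappa+\log^{2}(\eta_{0}L).
\]
\end{theorem}

Combining this bound with \eqref{eq:benchmark} and with $q\le e^{-2/\kappa}$ gives the next statement.

\begin{corollary}[Bounded cost of not tuning]\label{cor:oracle}
Under the assumptions of Theorem~\ref{thm:quadratic}, $\|g_{t}\|\le\varepsilon\|g_{0}\|$ for all $t\ge\frac{\kappa}{2}\big(\log(1/\varepsilon)+C\Lambda/b\big)$. If $\alpha>0$, then for every horizon $T$,
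\[
 \|g_{T}\|\le\alpha^{-1}\exp(C\Lambda/b)\inf_{\eta\in\R}\|(I-\eta H)^{T}g_{0}\| .
\]
\end{corollary}

The choices of $\eta_{0}$ and $\beta$ therefore enter only through an additive number of steps. The coefficient of $\log(1/\varepsilon)$ is the same as for optimal tuning.

\begin{proposition}[Sharpness of the rate and the prefactor]\label{prop:sharp}
Let $H=\operatorname{diag}(\mu,L)$ and $\eta_{0}=\eta_{*}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $g_{0}=(1,1)$, then each of the three updates gives $\|g_{t}\|=q^{t}\|g_{0}\|$.
\item There is an absolute constant $\kappa_{0}$ such that, for all $\kappa\ge\kappa_{0}$ and $\beta\le1/10$, some run of \eqref{eq:M} with $g_{0}\ne0$ satisfies $\sup_{t}\|g_{t}\|\ge\exp\big(\log^{2}\kappa/(30\beta)\big)\|g_{0}\|$.
\end{enumerate}
\end{proposition}

For \eqref{eq:M} and $\kappa\ge\kappa_{0}$, the supremum of $\|g_{t}\|/(q^{t}\|g_{0}\|)$ over all times, all instances, and all $\eta_{0}\in[1/L,1/\mu]$ is thus $\exp(\Theta(\beta^{-1}\log^{2}\kappa))$.

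\subsection{Local convergence beyond quadratics}

The next result does not require convexity away from the minimum.

\begin{theorem}[Local tuned rate]\label{thm:local}
Suppose Assumption~\ref{asmp:range} holds, $f$ is $C^{2}$ near $x_{*}$, $\nabla f(x_{*})=0$, and $\mu I\preceq\nabla^{2}f(x_{*})\preceq LI$. For every $\gamma\in(q,1)$ and $\eta_{0}>0$, there are $\delta>0$ and $K<\infty$ such that
\[
 \|x_{0}-x_{*}\|\le\delta
 \quad\Longrightarrow\quad
 \|x_{t}-x_{*}\|\le K\gamma^{t}\|x_{0}-x_{*}\|\qquad(t\ge0).
\]
\end{theorem}

\subsection{Counterexamples to global convergence}

One might expect a sufficiently small $\beta$ to make Theorem~\ref{thm:local} global for strongly convex functions. This is false, even if $\beta$ may decay. A \emph{schedule} is a sequence $\beta_{0}\ge\beta_{1}\ge\cdots>0$ with $\sum_{t}\beta_{t}=\infty$, where $\beta_{t}$ replaces $\beta$ at step $t$. Constant sequences are included, as are the sequences of order $t^{-1/2}$ and $t^{-1}$ used in online learning.

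\begin{theorem}[Failure for all small hyper-learning rates]\label{thm:trap}
For each of \eqref{eq:N} and \eqref{eq:M}, there are a strongly convex, $L$-smooth function $f\in C^{\infty}(\R^{2})$ and a number $\bar\beta>0$ with the following property. For every $\eta_{0}\in(0,2/L]$ and every schedule with $\beta_{0}\le\bar\beta$, there is a nonempty open set of initial points $x_{0}$ from which
\[
 \inf_{t\ge0}\|\nabla f(x_{t})\|>0 .
\]
\end{theorem}

The function is chosen before $\eta_{0}$ and the schedule, so no condition of the form $\beta\le\beta(f)$ restores convergence. For $\eta_{0}<2/L$, gradient descent with the fixed learning rate $\eta_{0}$ converges from every point. The failure is caused by the adaptation.

Moderate values of $\beta$ do not save the multiplicative update either. If the function may depend on $\beta$, the failure can be almost sure.

\begin{proposition}[Divergence in one dimension]\label{prop:diverge}
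Fix $\beta\in(0,1)$. Let $f(x)=x^{2}/2$ for $x\le0$ and $f(x)=\kappa x^{2}/2$ for $x\ge0$. If $\kappa$ is large enough in terms of $\beta$, then \eqref{eq:M} gives $|x_{t}|\to\infty$ for a set of $(x_{0},\eta_{0})\in\R\times(0,\infty)$ of positive Lebesgue measure. If $\beta$ is rational, this set has full measure.
\end{proposition}

This function is not $C^{2}$ at its minimizer, so Theorem~\ref{thm:local} does not apply to it.

\section{Feedback structure of hypergradient descent}

This section outlines the arguments. The complete proofs are in Appendices~\ref{app:additive}--\ref{app:counter}.

\subsection{Balance between the two ends of the spectrum}

Rescale $f$ so that $\eta_{*}=1$, and let $S_{t}=\sum_{u<t}(\eta_{u}-1)$ be the accumulated excess of the learning rate over its tuned value. The proof of Theorem~\ref{thm:quadratic} does not require $\eta_{t}$ to converge. It uses two estimates in which $S_{t}$ appears with opposite signs.

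\paragraph{Long steps help the flat directions.}
If the gradient is dominated by eigenvalues above some level $\ell$, then HD drives the learning rate down to about $1/\ell$. Applying this at all levels simultaneously shows that the gradient can exceed a majorant of the flattest mode only by a fixed factor $B$ (Proposition~\ref{prop:slowest}):
\[
 \|g_{t}\|\le Bq^{t}\exp(-\mu S_{t}/q)\|g_{0}\| .
\]
A difficulty specific to \eqref{eq:M} is that $c_{t}$ can be close to zero even when the step is much too long. We show that every such step multiplies $R_{t}$ by a large factor. Since $R_{t}\in[\mu,L]$, this cannot delay the response for long (Lemma~\ref{lem:response}).

\paragraph{Short steps help the sharp directions.}
If $S_{t}\le0$, then all modes with eigenvalue at least $4/5$ have contracted by $q^{t}$, although individual steps may have been unstable (Lemma~\ref{lem:majorants}). Now suppose $\|g_{t}\|$ exceeds $10Bq^{t}\|g_{0}\|$. The first estimate forces $S_{t}<0$, and the second shows that the gradient lies mostly in flat directions. In that state HD raises the learning rate to at least $1$ and keeps it there. Hence $S_{t}$ stops decreasing, and the ratio $\|g_{t}\|/q^{t}$ stays bounded.

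\subsection{The effect of normalization along a cycle}

For a convex, $L$-smooth function, consecutive iterates satisfy
\begin{equation}\label{eq:coco}
 f(x_{t})-f(x_{t+1})\ge\eta_{t}h_{t}+\frac{1}{2L}\|g_{t+1}-g_{t}\|^{2}
\end{equation}
by \citet[Theorem~2.1.5]{nesterov2004}. Along a nonconstant cycle of gradient descent with a fixed learning rate, the left side sums to zero. Thus $\sum_{t}h_{t}<0$, and the additive update reduces the learning rate. The function $V_{t}$ turns this observation into a proof.

The scale-free updates reweight the terms of this sum. Many aligned steps with small gradients can then cancel a few reversals with large gradients. We construct cycles on which the reweighted sum is zero and decreases as the learning rate increases. HD treats such a cycle as a stable equilibrium and holds the learning rate at the value that sustains it.

\section{Implications for mechanisms of learning-rate adaptation}

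\paragraph{Relation to the online-learning explanation.}
\citet{chu2025a} attribute the spikes of HD to regret accumulated before a good step size has been learned. Theorem~\ref{thm:quadratic} confirms that the spikes are transient on quadratics. On other strongly convex functions, low regret does not imply convergence. In the trap of Theorem~\ref{thm:trap}, the learning rate stays in a short interval, so projection onto any larger interval is inactive and the usual regret bounds for \eqref{eq:N} apply. The iterates nevertheless stay away from the minimizer. Proposition~\ref{prop:sharp} also shows that spikes need not come from a poor initial learning rate. For \eqref{eq:M} they occur from $\eta_{0}=\eta_{*}$, and their worst-case height grows as $\beta$ decreases.

\paragraph{Relation to short-horizon bias.}
\citet{wu2018} show that greedy tuning chooses learning rates that are too small on noisy, ill-conditioned quadratics. Corollary~\ref{cor:oracle} shows that, without noise, one-step hypergradients lose only a bounded factor against the best constant learning rate for any horizon. A learning rate that is too small leaves the gradient in flat directions, and this produces the positive signal that raises it.

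\section{Conclusion}

We determined the convergence of the three standard scalar forms of hypergradient descent without safeguards. The additive update converges globally on smooth Lipschitz convex losses up to a sharp threshold on $\beta$. The scale-free updates attain the optimally tuned rate on quadratics and approach it near nondegenerate minima, but they can fail on strongly convex functions for all small hyper-learning rates.

Our results concern exact gradients and a single learning rate. Stochastic gradients, momentum, and coordinatewise learning rates are not covered. We have not optimized the absolute constants or the range in Assumption~\ref{asmp:range}, and we do not claim that the prefactor in Theorem~\ref{thm:quadratic} is sharp for \eqref{eq:N}.

\clearpage
\appendix

\section{Additional related work}\label{app:related}

\paragraph{Hypergradient methods.}
Early rules that adapt learning rates from gradient correlations include those of \citet{jacobs1988} and \citet{sutton1992}. \citet{kunstner2023} use hypergradients as cutting planes in a backtracking search for a diagonal preconditioner. The online scaling framework \citep{gao2024,gao2025,chu2025a,chu2025b,zhang2026} treats matrix step sizes, momentum, and stochastic gradients, and with matrix step sizes it can be much faster than any constant scalar learning rate. It also contains a different feedback, normalized by the optimality gap, that uses knowledge of $f_{*}$. Our $V_{t}$ has the same form as the potentials of \citet{gao2025}, which add a squared step-size error to a function of the optimality gap.

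\paragraph{Other ways to reach the tuned learning rate.}
\citet{wang2021} show that meta-gradient descent on the logarithm of the loss of a complete unrolled run finds the best constant learning rate for a quadratic. \citet{wang2026} design a rule that tracks $\eta_{*}$ by estimating the extreme curvatures. HD uses a single run and keeps no curvature estimates.

\paragraph{Spectral analysis of adaptive step sizes.}
Treating the normalized gradient as a distribution on the spectrum is due to \citet{akaike1959}. Induction from the bottom of the spectrum upward is standard for the Barzilai--Borwein method \citep{raydan1993,dai2002}, and Proposition~\ref{prop:slowest} is a dimension-free version of that idea. \citet{yang2026} prove that the worst asymptotic rate of that method is $q$. They use a weighted geometric mean of the two endpoint factors, which is related to Lemma~\ref{lem:majorants}, and a finite-horizon comparison with the local quadratic model, which we follow in Appendix~\ref{app:local}. Their steps are reciprocal Rayleigh quotients. The steps of HD depend on the entire past, and those of \eqref{eq:M} can leave $[1/L,1/\mu]$, so these results do not apply to it.

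\paragraph{Cycles as counterexamples.}
\citet{lessard2016} and \citet{goujaud2023} use robust cycles to prove that the heavy-ball method can fail on strongly convex functions. We use the same strategy. The additional requirement here is that the adaptive learning rate must stabilize the cycle.

\section{Proof of the additive convergence theorem}\label{app:additive}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Write $f_{t}=f(x_{t})$. Expanding the square in \eqref{eq:coco} gives
\[
 f_{t+1}-f_{t}\le-\Big(\eta_{t}-\frac1L\Big)h_{t}-\frac{\|g_{t}\|^{2}+\|g_{t+1}\|^{2}}{2L}.
\]
Under \eqref{eq:A}, the last term of $V_{t}$ increases by $(\eta_{t}-1/L)h_{t}+\beta h_{t}^{2}/2$. Hence
\begin{equation}\label{eq:lyapunov}
 V_{t+1}-V_{t}\le-\frac{\|g_{t}\|^{2}+\|g_{t+1}\|^{2}}{2L}+\frac{\beta}{2}\|g_{t}\|^{2}\|g_{t+1}\|^{2}.
\end{equation}
Under (a), the right side is at most $-(2-\beta LG^{2})(\|g_{t}\|^{2}+\|g_{t+1}\|^{2})/(4L)$. Moreover, whenever
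\begin{equation}\label{eq:small-gradient}
 \beta L\|g_{t}\|^{2}\le1,
\end{equation}
it is at most $-\|g_{t}\|^{2}/(2L)$. Condition (b) says that $2\beta L^{2}V_{0}\le1$. Since $\|g_{t}\|^{2}\le2L(f_{t}-f_{*})\le2LV_{t}$, induction shows that (b) implies \eqref{eq:small-gradient} for every $t$.

In both cases $V_{t}$ is nonincreasing and $\sum_{t}\|g_{t}\|^{2}<\infty$. It follows that $\sum_{t}|h_{t}|<\infty$, so $\eta_{t}$ converges. Therefore $f_{t}$ converges too.

We next bound the learning rates from below. If $\eta_{t}>0$, smoothness gives $h_{t}\ge(1-\eta_{t}L)\|g_{t}\|^{2}$. If \eqref{eq:small-gradient} also holds, then
\begin{equation}\label{eq:eta-lower}
 \eta_{t+1}\ge(1-\beta L\|g_{t}\|^{2})\eta_{t}+\beta L\|g_{t}\|^{2}\cdot L^{-1}\ge\min\{\eta_{t},L^{-1}\}.
\end{equation}
For the convergence claims we may assume that no gradient vanishes. If $\eta_{t}\le0$, monotonicity of $\nabla f$ gives $h_{t}\ge\|g_{t}\|^{2}$, and thus $\|g_{t+1}\|\ge\|g_{t}\|$. Since $g_{t}\to0$, this cannot happen for all large $t$. Inequality \eqref{eq:small-gradient} does hold for all large $t$. So \eqref{eq:eta-lower} shows that $\eta_{t}$ is eventually bounded below by a positive number.

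Whenever $\eta_{t}>0$, convexity gives, for every $z$,
\begin{equation}\label{eq:fejer}
 \|x_{t+1}-z\|^{2}\le\|x_{t}-z\|^{2}-2\eta_{t}(f_{t}-f(z))+\eta_{t}^{2}\|g_{t}\|^{2}.
\end{equation}
The last term is summable. If $\lim_{t}f_{t}>f(z)$, summing \eqref{eq:fejer} would make the left side negative. Hence $f_{t}\to f_{*}$. If $z$ is a minimizer, \eqref{eq:fejer} shows that $\|x_{t}-z\|$ converges. The iterates then have a cluster point, which is a minimizer. Taking it as $z$ proves that they converge.

If \eqref{eq:small-gradient} holds for every $t$, then $\sum_{t}\|g_{t}\|^{2}\le2LV_{0}$, and $\min\{\eta_{0},L^{-1}\}\le\eta_{t}\le L^{-1}+\sqrt{2\beta V_{0}}$. Summing \eqref{eq:fejer} over $t<T$ gives \eqref{eq:additive-rate}.

Finally, let $\beta LG^{2}\ge2$ and $f'(x)=\max\{-G,\min\{Lx,G\}\}$. Take $\eta_{0}=\beta G^{2}$ and $x_{0}=\beta G^{3}/2\ge G/L$. The states $(x_{t},\eta_{t})$ are $(x_{0},\eta_{0})$, $(-x_{0},0)$, $(-x_{0},\eta_{0})$, $(x_{0},0)$, repeated periodically.
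\end{proof}

\section{Proof of the tuned rate on quadratics}\label{app:quadratic}

Multiplying $f$ by a positive constant and dividing $\eta_{0}$ by it does not change the iterates, provided that in \eqref{eq:N} we also divide $\beta$ by it. The quantities $\kappa$, $b$, and $\Lambda$ are unchanged. We therefore assume throughout this section that
\[
 \eta_{*}=1,\qquad \mu=1-q,\qquad L=1+q,\qquad 9/11\le q<1 .
\]
All bounds are trivial once a gradient vanishes, so we only consider earlier times. Define
\[
 \I=[\eta_{-},\eta_{+}]=\Big[\frac{4}{5L},\frac{6}{5\mu}\Big],\qquad
 S_{t}=\sum_{u<t}(\eta_{u}-1),\qquad
 \tau=\begin{cases}15\,b^{-1}\log\kappa&\text{for \eqref{eq:M}},\\ 15\,b^{-1}&\text{for \eqref{eq:N}}.\end{cases}
\]
Note that $\eta_{-}\ge2/5$, $\eta_{+}/\eta_{-}=3\kappa/2$, $b\le1/10$, and $\tau\ge150$. We call step $t$ \emph{overshooting} if $\eta_{t}R_{t}\ge1.1$, and \emph{flat} if $\|P_{\ge4/5}\,g_{t}\|\le\|g_{t}\|/10$. By \eqref{eq:dynamics}, an overshooting step decreases the learning rate.

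\subsection{Response time of the learning rate}

\begin{lemma}[Response of the learning rate]\label{lem:response}
Under Assumption~\ref{asmp:range}, the following statements hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\eta_{t+1}>\eta_{t}$, then $\eta_{t+1}R_{t}<1.1$. If $\eta_{t+1}<\eta_{t}$, then $\eta_{t+1}R_{t}>0.9$. In particular, the learning rate can neither leave $\I$ nor jump over it.
\item If $\eta_{0}\in\I$, a run of consecutive overshooting steps has length at most $\tau-1$.
\item If $\eta_{0}\in\I$, a run of consecutive flat steps contains at most $\tau$ steps with $\eta_{t}<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sign of $\eta_{t+1}-\eta_{t}$ is that of $1-\eta_{t}R_{t}$. For \eqref{eq:M}, the claim follows from $\eta_{t+1}/\eta_{t}\in[0.9,1.1]$. For \eqref{eq:N}, it follows from
\begin{equation}\label{eq:convex-comb}
 \eta_{t+1}=(1-\beta R_{t})\eta_{t}+\beta R_{t}\cdot R_{t}^{-1},
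\end{equation}
which is a convex combination because $\beta R_{t}\le1$. Thus an increase ends below $1.1/\mu$, and a decrease ends above $0.9/L$.

(b) For \eqref{eq:N}, each overshooting step lowers the learning rate by at least $\beta/10$. A run therefore has length at most $10\eta_{+}/\beta=12/b\le\tau-1$.

For \eqref{eq:M}, consider an overshooting step $t$. Let $w$ be the random variable that equals $\eta_{t}\lambda$ with probability $\|P_{\lambda}g_{t}\|^{2}/\|g_{t}\|^{2}$, and put $m_{j}=\mathbb{E}(w-1)^{j}$. Then
\[
 \eta_{t}R_{t}=\mathbb{E}w=1+m_{1},\qquad
 \eta_{t}R_{t+1}=\frac{\mathbb{E}[w(w-1)^{2}]}{m_{2}},\qquad
 c_{t}=-\frac{m_{1}}{\sqrt{m_{2}}},\qquad m_{1}\ge\frac1{10}.
\]
The Cauchy--Schwarz inequality gives
\[
 \mathbb{E}w\cdot\mathbb{E}[w(w-1)^{2}]\ge\big(\mathbb{E}[w(w-1)]\big)^{2}=(m_{1}+m_{2})^{2}\ge m_{2}^{2}.
\]
Hence $R_{t+1}/R_{t}\ge m_{2}/(1+m_{1})^{2}\ge1/(121c_{t}^{2})$. It follows that
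\[
 \frac{11}{\beta}\log\frac{\eta_{t}}{\eta_{t+1}}\ge11|c_{t}|\ge\sqrt{\frac{R_{t}}{R_{t+1}}}\ge1+\frac12\log\frac{R_{t}}{R_{t+1}}.
\]
Summing over a run of $k$ overshooting steps that starts at time $s$, we obtain
\begin{equation}\label{eq:run}
 k\le\frac{11}{\beta}\log\frac{\eta_{s}}{\eta_{s+k}}+\frac12\log\kappa .
\end{equation}
This inequality does not require $\eta_{0}\in\I$. Inside $\I$, the first logarithm is at most $\log(3\kappa/2)\le1.2\log\kappa$, which gives $k\le\tau-1$.

(c) At a flat step, $R_{t}\le4/5+L/100\le0.82$. We claim that
\begin{equation}\label{eq:raise}
 \eta_{t+1}\ge\min\{\eta_{t}+\beta/40,\,1\}.
\end{equation}
For \eqref{eq:N}, the learning rate increases by at least $0.18\beta$ if $\eta_{t}\le1$. If $\eta_{t}>1$, it stays above $1$ by \eqref{eq:convex-comb}. For \eqref{eq:M}, the claim is immediate if $\eta_{t}>10/9$. Otherwise $1-\eta_{t}R_{t}\ge0.08$ and $\|g_{t+1}\|\le(11/9)\|g_{t}\|$. Then $c_{t}\ge1/16$, and the increase is at least $\eta_{-}\beta/16\ge\beta/40$.

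By \eqref{eq:raise} and $\eta_{-}\ge2/5$, a run of flat steps has at most $24/\beta+1$ steps with $\eta_{t}<1$. This is at most $\tau$, because $\log\kappa>2$ and $\mu\le2/11$.
\end{proof}

\subsection{Exponential majorants for the contraction factors}

\begin{lemma}[Majorants at the two ends of the spectrum]\label{lem:majorants}
Define $\varrho(\eta)=q\exp(-\mu(\eta-1)/q)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $\eta\in\I$ and $\lambda\in[\mu,L]$. Then $|1-\eta\lambda|\le\varrho(\eta)$ if $\eta\lambda\le6/5$, and $|1-\eta\lambda|\le(\eta\lambda)^{10}\varrho(\eta)$ otherwise.
\item For each $\lambda\in[4/5,L]$, there is $w>0$ such that $|1-\eta\lambda|\le qe^{w(\eta-1)}$ for all $\eta\in\I$.
\end{enumerate}
Consequently, if $\eta_{0}\in\I$, then
\begin{equation}\label{eq:sharp-modes}
 S_{t}\le0\quad\Longrightarrow\quad\|P_{\ge4/5}\,g_{t}\|\le q^{t}\|g_{0}\| .
\end{equation}
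\end{lemma}

\begin{proof}
Put $\sigma=1+1/(5q)$, so that $\sigma\le56/45<5/4$.

(a) From $e^{x}\ge1+x$ we get $\varrho(\eta)\ge q-\mu(\eta-1)=1-\eta\mu\ge1-\eta\lambda$. We also have $\varrho(\eta)\ge\varrho(\eta_{+})=qe^{-\sigma}>1/5$. These two bounds cover the case $\eta\lambda\le6/5$. If $\eta\lambda>6/5$, then $(\eta\lambda)^{9}>5$, so $|1-\eta\lambda|\le5\eta\lambda\varrho(\eta)\le(\eta\lambda)^{10}\varrho(\eta)$.

(b) Let $D=1-\eta_{-}\lambda\in[0.2,0.68]$, and write $D=qe^{-s}$. Since $q\ge9/11$, we have $s\ge0.18$. If $w>0$ satisfies $w(1-\eta_{-})\le s$, then
\[
 1-\eta\lambda\le D\le qe^{w(\eta-1)}\qquad(\eta\ge\eta_{-}).
\]
It remains to choose such a $w$ that also bounds $\eta\lambda-1$.

If $s\ge\sigma$, take $w=L/q$. Then $w(1-\eta_{-})=\sigma\le s$, and
\[
 \eta\lambda-1\le\eta L-1=q\big(1+w(\eta-1)\big)\le qe^{w(\eta-1)} .
\]
If $s<\sigma$, take $w=s/(1-\eta_{-})$. Using $\lambda=(1-D)/\eta_{-}$ and $(1-\eta_{-})/\eta_{-}=5q\sigma/4$, we find
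\[
 \frac{\lambda}{wD}=\frac{5\sigma}{4}\cdot\frac{e^{s}-q}{s}\le\frac{14}{9}\cdot\frac{e^{s}-9/11}{s}\le\frac72 .
\]
The last inequality says that $e^{s}\le9/11+9s/4$. It holds at $s=0.18$ (the two sides are below $1.20$ and above $1.22$) and at $s=1.25$ (below $3.50$ and above $3.63$), and hence between them by convexity. Next, $7u/2-1\le e^{u}$ for every real $u$, as one checks at the minimizer $u=\log(7/2)$ of $e^{u}-7u/2$. With $u=w(\eta-\eta_{-})\ge0$, we conclude that
\[
 \eta\lambda-1=D\Big(\frac{\lambda}{wD}\,u-1\Big)\le De^{u}=qe^{w(\eta-1)} .
\]
Multiplying the bound in (b) over the first $t$ steps proves \eqref{eq:sharp-modes}.
\end{proof}

\subsection{Comparison with the flattest mode}

\begin{proposition}[Dimension-free comparison]\label{prop:slowest}
Let $\eta_{0}\in\I$ and $B=(6\kappa/5)^{50\tau}$. For all $0\le s\le t$,
\[
 \|g_{t}\|\le B\,q^{t-s}\exp\big(-\mu(S_{t}-S_{s})/q\big)\,\|g_{s}\| .
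\]
\end{proposition}

\begin{proof}
The iteration is autonomous and $\I$ is invariant, so it suffices to compare time $t$ with time $0$. Define
\[
 y_{t}=\frac{g_{t}}{\|g_{0}\|\prod_{u<t}\varrho(\eta_{u})},\qquad N_{t}(\ell)=\|P_{\le\ell}\,y_{t}\| .
\]
We prove that
\begin{equation}\label{eq:envelope}
 N_{t}(\ell)\le(\eta_{+}\ell)^{50\tau}\qquad(t\ge0,\ \ell>0).
\end{equation}
The proposition is the case $\ell=L$. By Lemma~\ref{lem:majorants}(a),
\begin{equation}\label{eq:growth}
 N_{u+1}(\ell)\le
 \begin{cases}N_{u}(\ell)&\text{if }\eta_{u}\ell\le6/5,\\ (\eta_{u}\ell)^{10}N_{u}(\ell)&\text{otherwise.}\end{cases}
\end{equation}
At $t=0$, \eqref{eq:envelope} holds because $N_{0}(\ell)=0$ for $\ell<\mu$, while $N_{0}(\ell)\le1<\eta_{+}\ell$ for $\ell\ge\mu$.

Suppose \eqref{eq:envelope} first fails at time $t\ge1$, at some level $\ell$. Then $\eta_{t-1}\ell>6/5$ by \eqref{eq:growth}. Let $s$ be the last step in $\{0,\dots,t-1\}$ that is not overshooting, and let $s=0$ if there is none. Steps $s+1,\dots,t-1$ are overshooting, so $t-s\le\tau$ by Lemma~\ref{lem:response}(b). These steps decrease the learning rate, so $\bar\eta:=\max_{s\le u<t}\eta_{u}$ equals $\eta_{s}$ or $\eta_{s+1}$. Put $v=\bar\eta\ell$, and note that $6/5<v\le\eta_{+}\ell$. By \eqref{eq:growth},
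\[
 \|y_{s}\|\ge N_{s}(\ell)\ge v^{-10\tau}N_{t}(\ell)>v^{-10\tau}(\eta_{+}\ell)^{50\tau}>1 .
\]
Since $\|y_{0}\|=1$, we have $s\ne0$. Thus step $s$ is not overshooting.

Now apply \eqref{eq:envelope} at the earlier time $s$ and at the level $\ell'=\ell v^{-1/4}$:
\[
 N_{s}(\ell')\le v^{-12.5\tau}(\eta_{+}\ell)^{50\tau}<v^{-2.5\tau}\|y_{s}\|\le\|y_{s}\|/10 .
\]
Therefore $R_{s}\ge0.99\,\ell'$, and $\bar\eta R_{s}\ge0.99\,v^{3/4}>1.13$. If $\bar\eta=\eta_{s}$, then step $s$ is overshooting, a contradiction. Otherwise $\bar\eta=\eta_{s+1}>\eta_{s}$, which contradicts Lemma~\ref{lem:response}(a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quadratic}}

First suppose $\eta_{0}\in\I$, and put $Q_{t}=\|g_{t}\|/(q^{t}\|g_{0}\|)$. Consider a time $t$ with $Q_{t}>10B$. Since $Q_{0}=1$, there is a last time $s<t$ with $Q_{s}\le10B$. For $s<u<t$, Proposition~\ref{prop:slowest} gives
\[
 10B<Q_{u}\le B\exp(-\mu S_{u}/q),
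\]
so $S_{u}<0$. By \eqref{eq:sharp-modes}, $\|P_{\ge4/5}\,g_{u}\|\le\|g_{u}\|/Q_{u}$, and step $u$ is flat. Lemma~\ref{lem:response}(c) now shows that at most $\tau+1$ of the steps $s,\dots,t-1$ have $\eta_{u}<1$. Hence $S_{s}-S_{t}\le\tau+1$. Applying Proposition~\ref{prop:slowest} from $s$ to $t$ and using $\mu/q\le2/9$, we obtain
\[
 Q_{t}\le10B^{2}e^{2(\tau+1)/9}\le\kappa^{110\tau}.
\]
This bound also holds when $Q_{t}\le10B$. It proves the theorem for $\eta_{0}\in\I$.

For general $\eta_{0}$, let $t_{0}$ be the first time at which $\eta_{t}\in\I$. By Lemma~\ref{lem:response}(a), the learning rate stays on one side of $\I$ until then.
\begin{itemize}[leftmargin=*]
\item While $\eta_{t}<\eta_{-}$, we have $1-\eta_{t}R_{t}>1/5$ and $\|g_{t+1}\|\le\|g_{t}\|$. Both updates give $\eta_{t+1}\ge(1+b/5)\eta_{t}$.
\item While $\eta_{t}>\eta_{+}$, update \eqref{eq:N} gives $\eta_{t+1}\le\eta_{t}-\beta(\eta_{t}\mu-1)\le(1-b/6)\eta_{t}$. Under \eqref{eq:M}, all these steps are overshooting and end above $1/L$. We can thus use \eqref{eq:run}, together with $\kappa\le\eta_{0}L$.
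\end{itemize}
In all cases $t_{0}=O(1+b^{-1}|\log(\eta_{0}L)|)$, with an absolute constant. Each of the first $t_{0}$ steps multiplies $Q_{t}$ by at most $(11/9)\max\{1,\eta_{0}L\}$. Their total contribution is $\exp(O(\Lambda/b))$, and the first part of the proof applies from time $t_{0}$.
\hfill\qedsymbol

\subsection{Proof of Proposition~\ref{prop:sharp}}

(a) By induction, $g_{t}=q^{t}(1,(-1)^{t})$ and $h_{t}=0$, so the learning rate never changes.

(b) Write $g_{t}=(a_{t},z_{t})$, and take $g_{0}=(1,\varepsilon)$ with $\varepsilon\in[0,1/2]$. Let $T$ be the largest integer with $(1+\beta)^{T}\le1/(2\mu)=(\kappa+1)/4$. For every $\varepsilon$ and every $t\le T$, we have $\eta_{t}\le(1+\beta)^{t}\le1/(2\mu)$. Therefore $a_{t}>0$, and
\[
 a_{T}=\prod_{t<T}(1-\eta_{t}\mu)\ge\exp\Big(-2\mu\sum_{t<T}(1+\beta)^{t}\Big)\ge e^{-1/\beta}.
\]
The quantity $\max_{t\le T}|z_{t}|/a_{t}$ is continuous in $\varepsilon$. It vanishes at $\varepsilon=0$ and is at least $1/2$ at $\varepsilon=1/2$. Choose $\varepsilon$ so that it equals $1/2$.

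Then $g_{0},\dots,g_{T}$ lie within angle $\arctan(1/2)$ of $(1,0)$, so $c_{t}\ge3/5$ for $t<T$. In particular $\eta_{t}\ge1$ for $t\le T$, which makes $|z_{t}|/a_{t}$ nondecreasing up to time $T$. Hence $|z_{T}|=a_{T}/2$. For large $\kappa$, we also have
\[
 \eta_{T}L\ge(1+3\beta/5)^{T}\ge(1+\beta)^{3T/5}\ge(\kappa/4.4)^{3/5}\ge\sqrt{\kappa}.
\]
Let $k=\lfloor\log\kappa/(5\beta)\rfloor$. Since $1-\beta\ge e^{-5\beta/4}$, we have $\eta_{t}L\ge\kappa^{1/4}$ for $T\le t\le T+k$. Thus
\[
 \|g_{T+k}\|\ge|z_{T+k}|\ge\tfrac12e^{-1/\beta}\big(\kappa^{1/4}-1\big)^{k}.
\]
As $\kappa\to\infty$, the logarithm of the right side is $(1+o(1))\log^{2}\kappa/(20\beta)$, uniformly in $\beta\le1/10$. Since $\|g_{0}\|\le2$, the claim follows.
\hfill\qedsymbol

\section{Proof of the local convergence theorem}\label{app:local}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $H=\nabla^{2}f(x_{*})$. Let $J\subset(0,\infty)$ be a compact interval that contains $\eta_{0}$ and $[4/(5L),6/(5\mu)]$. On a small ball $U$ around $x_{*}$,
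\begin{equation}\label{eq:comparable}
 \tfrac{\mu}{2}\|x-x_{*}\|\le\|\nabla f(x)\|\le2L\|x-x_{*}\| .
\end{equation}
A step from $U$ with learning rate in $J$ therefore multiplies the distance to $x_{*}$ by at most $D=1+2L\max J$.

If $x_{t},x_{t+1}\in U$, then $g_{t+1}=(I-\eta_{t}H_{t})g_{t}$, where $H_{t}$ is the average of the Hessian along the step. Thus $h_{t}=(1-\eta_{t}R_{t})\|g_{t}\|^{2}$, where $R_{t}$ is now the Rayleigh quotient of $H_{t}$. By shrinking $U$, we can make $R_{t}$ as close to $[\mu,L]$ as we wish. The two implications in Lemma~\ref{lem:response}(a) then still hold for $\eta_{t}\in J$. For \eqref{eq:M} the proof is unchanged. For \eqref{eq:N} they follow from $\eta_{t+1}R_{t}-1=(1-\beta R_{t})(\eta_{t}R_{t}-1)$, since the negative part of $1-\beta R_{t}$ is as small as we wish. Hence the learning rate stays in $J$ as long as the iterates stay in $U$.

By Theorem~\ref{thm:quadratic}, there is an integer $k$ such that every run on the quadratic with Hessian $H$, started from a unit gradient and a learning rate in $J$, has $\|g_{k}\|<\gamma^{k}$. We claim that there is $\delta_{1}>0$ such that every run on $f$ with $0<\|x_{0}-x_{*}\|\le\delta_{1}$ and initial learning rate in $J$ satisfies
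\begin{equation}\label{eq:block}
 \|g_{j}\|<\gamma^{j}\|g_{0}\|\quad\text{for some }1\le j\le k .
\end{equation}
Suppose not. Then there are runs, indexed by $n$, with $x_{0}^{(n)}\to x_{*}$ and $\|g_{j}^{(n)}\|\ge\gamma^{j}\|g_{0}^{(n)}\|>0$ for all $j\le k$. Along a subsequence, $g_{0}^{(n)}/\|g_{0}^{(n)}\|$ and $\eta_{0}^{(n)}$ converge, and $H_{j}^{(n)}\to H$ for $j<k$. The updates are scale-free, and they are continuous at pairs of nonzero gradients. By induction on $j\le k$, the pairs $(g_{j}^{(n)}/\|g_{0}^{(n)}\|,\eta_{j}^{(n)})$ therefore converge to a run on the quadratic. Its $k$th gradient has norm at least $\gamma^{k}$, a contradiction.

Decrease $\delta_{1}$ so that the ball of radius $D^{k}\delta_{1}$ around $x_{*}$ lies in $U$, and set $\delta=\delta_{1}/(4\kappa)$. Applying \eqref{eq:block} repeatedly, until the method stops if it does, gives times $0=t_{0}<t_{1}<\cdots$ with $t_{i+1}-t_{i}\le k$ and $\|g_{t_{i}}\|\le\gamma^{t_{i}}\|g_{0}\|$. Each application is valid because \eqref{eq:comparable} gives
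\[
 \|x_{t_{i}}-x_{*}\|\le4\kappa\gamma^{t_{i}}\|x_{0}-x_{*}\|\le\delta_{1}.
\]
The theorem follows with $K=4\kappa(D/\gamma)^{k}$.
\end{proof}

\section{Counterexamples to global convergence}\label{app:counter}

Write the scale-free updates as $\eta_{t+1}=\eta_{t}+\beta_{t}\,\omega(\eta_{t})\,\psi(g_{t},g_{t+1})$. For \eqref{eq:N}, $\omega(\eta)=1$ and $\psi(g,g')=\langle g,g'\rangle/\|g\|^{2}$. For \eqref{eq:M}, $\omega(\eta)=\eta$ and $\psi(g,g')$ is the cosine of the angle between $g$ and $g'$.

\subsection{Balanced cycles}

\begin{definition}
Let $(\bar x_{t})_{t\in\mathbb{Z}}$ be a $k$-periodic sequence in $\R^{2}$ with $\bar g_{t}:=\bar x_{t}-\bar x_{t+1}\ne0$ for all $t$. Put
\[
 \Psi(\epsilon)=\sum_{t=0}^{k-1}\psi_{t}(\epsilon),\qquad
 \psi_{t}(\epsilon)=\psi(\bar g_{t}-\epsilon\bar g_{t-1},\ \bar g_{t+1}-\epsilon\bar g_{t}).
\]
We call the sequence a \emph{balanced cycle} if the following two conditions hold.
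\begin{enumerate}[label=(C\arabic*)]
\item For $i=1,2$, the coordinate $\bar g_{t,i}$ is a strictly increasing function of $\bar x_{t,i}$.
\item $\Psi(0)=0$ and $\Psi'(0)<0$.
\end{enumerate}
\end{definition}

Condition (C1) will let us realize the sequence as gradient descent with learning rate $1$ on a strongly convex function. To first order, $\Psi(\epsilon)$ will be the total signal over one period at learning rate $1+\epsilon$.

\begin{lemma}[Existence of balanced cycles]\label{lem:cycles}
Each of \eqref{eq:N} and \eqref{eq:M} has a balanced cycle.
\end{lemma}

\begin{proof}
In both constructions the first coordinate is given by
\[
 \bar g_{t,1}=1+\delta\Big(\frac{k-2}{2}-t\Big)\quad(0\le t\le k-2),\qquad \bar g_{k-1,1}=-(k-1).
\]
These numbers sum to zero, so they define a periodic sequence of positions. For small $\delta>0$, both $\bar x_{t,1}$ and $\bar g_{t,1}$ are strictly decreasing in $t\in\{0,\dots,k-1\}$. This gives (C1) for $i=1$.

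The second coordinate will satisfy (C1) and depend continuously on a parameter $p$ in a compact interval. We show that, at $\delta=0$, $\Psi(0)$ has opposite signs at the two ends of this interval and $\Psi'(0)<0$ throughout it. Both properties persist for small $\delta>0$. The intermediate value theorem then gives a value of $p$ for which (C2) holds. From now on $\delta=0$.

\emph{The multiplicative update.} Take $k=6$ and $\bar x_{t,2}=(-1)^{t}p/2$ with $p\in[1/2,1]$. Then $\bar g_{t,2}=2\bar x_{t,2}$, so (C1) holds for $i=2$. The vector $\bar g_{t}-\epsilon\bar g_{t-1}$ has second coordinate $(-1)^{t}p(1+\epsilon)$. Its first coordinate is $1+5\epsilon$ for $t=0$, is $1-\epsilon$ for $1\le t\le4$, and is $-(5+\epsilon)$ for $t=5$. Let $\theta_{t}(\epsilon)$ be its acute angle with the first axis. For small $\epsilon$,
\[
 \Psi=\sum_{t=0}^{3}\cos(\theta_{t}+\theta_{t+1})-\cos(\theta_{4}-\theta_{5})-\cos(\theta_{0}-\theta_{5}).
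\]
At $\epsilon=0$, we have $\theta_{0}=\cdots=\theta_{4}=\theta:=\arctan p$ and $\theta_{5}=\varphi:=\arctan(p/5)$. So $\Psi(0)=4\cos2\theta-2\cos(\theta-\varphi)$. This is at least $2/5$ at $p=1/2$, and it is negative at $p=1$. The identity $\theta_{t}'=\frac12\sin(2\theta_{t})(\log\tan\theta_{t})'$ gives, at $\epsilon=0$,
\[
 \theta_{0}'=-2\sin2\theta,\qquad\theta_{1}'=\cdots=\theta_{4}'=\sin2\theta,\qquad\theta_{5}'=\tfrac25\sin2\varphi .
\]
Therefore
\[
 \Psi'(0)=-5\sin^{2}2\theta-\sin(\theta-\varphi)\big(\sin2\theta+\tfrac45\sin2\varphi\big)<0 .
\]

\emph{The normalized update.} Take a large odd $k$, and let $s=2^{-pk}$ with $p\in[1/2,3/4]$. Set $\bar x_{t,2}=s(-2)^{t}$ for $0\le t\le k-1$. Writing $z_{t}=\bar g_{t,2}$, we have
\[
 z_{t}=3s(-2)^{t}\quad(0\le t\le k-2),\qquad z_{k-1}=s(2^{k-1}-1).
\]
The pairs $(\bar x_{t,2},z_{t})$ with $t\le k-2$ lie on a line of slope $3$. The remaining position is the largest, and $z_{k-1}>3s2^{k-3}=\max_{t\le k-2}z_{t}$. So (C1) holds for $i=2$. In what follows, $O(1)$ is uniform in $k$ and $p$.

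Let $\chi(z)=(1-2z^{2})/(1+z^{2})$, which is decreasing in $|z|$. For $0\le t\le k-3$, we have $\psi_{t}(0)=\chi(z_{t})$. The bounds $|\chi(z)-1|\le3z^{2}$ and $|\chi(z)+2|\le3z^{-2}$, together with the geometric growth of $|z_{t}|$, give
\[
 \sum_{t=0}^{k-3}\psi_{t}(0)=pk-2(1-p)k+O(1).
\]
For $1\le t\le k-3$, direct substitution gives $\psi_{t}(\epsilon)=\chi\big(z_{t}(1+\epsilon/2)/(1-\epsilon)\big)$, so $\psi_{t}'(0)\le0$. For the other three terms, we use the general formula
\[
 \psi_{t}'(0)=-1+\frac{2\psi_{t}(0)\langle\bar g_{t},\bar g_{t-1}\rangle-\langle\bar g_{t+1},\bar g_{t-1}\rangle}{\|\bar g_{t}\|^{2}} .
\]
The norms of $\bar g_{k-3},\bar g_{k-2},\bar g_{k-1}$ are all of exact order $s2^{k}\ge2^{k/4}$, and $\|\bar g_{0}\|=O(1)$. Hence $\psi_{t}(0)$ and $\psi_{t}'(0)$ are $O(1)$ for $t=k-2$ and $t=k-1$. Since $s^{2}\le2^{-k}$, both $\langle\bar g_{0},\bar g_{k-1}\rangle$ and $\langle\bar g_{1},\bar g_{k-1}\rangle$ equal $-k+O(1)$, while $\psi_{0}(0)$ and $\|\bar g_{0}\|^{2}$ equal $1+O(2^{-k})$. Thus $\psi_{0}'(0)=-k+O(1)$. Altogether,
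\[
 \Psi(0)=(3p-2)k+O(1),\qquad\Psi'(0)\le-k+O(1).
\]
Any sufficiently large odd $k$ has the required properties.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trap}}

\paragraph{The objective.}
Fix a balanced cycle from Lemma~\ref{lem:cycles}. Choose $A>\max_{t}\|\bar x_{t}\|$ and $c>2A+\max_{t}\|\bar g_{t}\|$. For $i=1,2$, prescribe
\[
 f_{i}'(u)=
 \begin{cases}
 \bar g_{t,i}+u-\bar x_{t,i}&\text{for $u$ near }\bar x_{t,i},\\
 u/2+c\operatorname{sign}(u)&\text{for }|u|\ge A .
 \end{cases}
\]
By (C1), if the neighborhoods are small, this is a strictly increasing function on a finite union of disjoint closed intervals. We extend it to a $C^{\infty}$ function on $\R$ with positive derivative. Then $f_{i}''$ is positive, continuous, and equal to $1/2$ outside a compact set. Thus $f(u,v)=f_{1}(u)+f_{2}(v)$ is strongly convex and $L$-smooth for some $L$. Gradient descent with learning rate $1$ cycles on $f$, so $L\ge2$. It therefore suffices to treat all $\eta_{0}\in(0,1]$.

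\paragraph{The cycle traps the iterates.}
Put $\sigma=-\Psi'(0)>0$ and $\epsilon_{t}=\eta_{t}-1$. We claim that, for all sufficiently small $r>0$,
\begin{equation}\label{eq:trap}
 \|x_{0}-\bar x_{0}\|<r^{2},\quad|\epsilon_{0}|<r^{2},\quad\beta_{0}\le r^{2}
 \quad\Longrightarrow\quad
 g_{t}=\bar g_{t}+O(r)\text{ for all }t\ge0 .
\end{equation}
Here and below, the implied constants depend only on the cycle.

Near $\bar x_{u}$, we have $\nabla f(x)=\bar g_{u}+x-\bar x_{u}$. As long as $|\epsilon_{u}|\le2r$, induction therefore gives
\[
 x_{u+1}-\bar x_{u+1}=g_{u+1}-\bar g_{u+1}=-\epsilon_{u}g_{u}=-\epsilon_{u}\bar g_{u}+O(r^{2}),
 \qquad\epsilon_{u+1}-\epsilon_{u}=O(r^{2}).
\]
Let $t$ be a multiple of $k$, and suppose $|\epsilon_{u}|\le2r$ for $u<t+k$. Then $g_{u}=\bar g_{u}-\epsilon_{t}\bar g_{u-1}+O(r^{2})$ for $t\le u\le t+k$. For $u=t=0$, this follows from the hypothesis of \eqref{eq:trap}. Summing the update over one period and using the monotonicity of the schedule, we get
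\[
 \epsilon_{t+k}=\epsilon_{t}+\beta_{t}\,\omega(\eta_{t})\Psi(\epsilon_{t})+O(\beta_{t}r^{2})+O(\beta_{t}-\beta_{t+k}).
\]
By (C2), $\omega(\eta_{t})\Psi(\epsilon_{t})=-\sigma\epsilon_{t}+O(r^{2})$. So there is a constant $K$ such that, if $\sigma r^{2}\le1$,
\begin{equation}\label{eq:period}
 |\epsilon_{t+k}|\le(1-\sigma\beta_{t})|\epsilon_{t}|+K\beta_{t}r^{2}+K(\beta_{t}-\beta_{t+k}).
\end{equation}
Take $r\le\sigma/K$. We show by induction over multiples $t$ of $k$ that $|\epsilon_{t}|\le r+K(\beta_{0}-\beta_{t})$, and that $|\epsilon_{u}|\le2r$ for all $u\le t$. This holds at $t=0$. If it holds at $t$, then $|\epsilon_{u}|\le r+O(r^{2})\le2r$ during the next $k$ steps. Inequality \eqref{eq:period} then gives
\[
 |\epsilon_{t+k}|\le r-\beta_{t}r(\sigma-Kr)+K(\beta_{0}-\beta_{t+k})\le r+K(\beta_{0}-\beta_{t+k}).
\]
This proves \eqref{eq:trap}. Fix $r<1$ so small that its conclusion implies $\|g_{t}\|\ge\frac12\min_{u}\|\bar g_{u}\|$, and set $\bar\beta=r^{2}/4$.

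\paragraph{The trap is reached from every small learning rate.}
On $\mathcal{Q}=(A,\infty)^{2}$, we have $\nabla f(x)=x/2+c\mathbf{1}$, where $\mathbf{1}=(1,1)$. A step with both endpoints in $\mathcal{Q}$ has $g_{t+1}=(1-\eta_{t}/2)g_{t}$. Given $\eta_{0}\in(0,1]$ and a schedule with $\beta_{0}\le\bar\beta$, define $\hat\eta_{0}=\eta_{0}$ and
\[
 \hat\eta_{t+1}=\hat\eta_{t}+\beta_{t}(1-\hat\eta_{t}/2)\quad\text{for \eqref{eq:N}},
 \qquad
 \hat\eta_{t+1}=(1+\beta_{t})\hat\eta_{t}\quad\text{for \eqref{eq:M}}.
\]
Since $\sum_{t}\beta_{t}=\infty$, there is a first $T$ with $\hat\eta_{T}\ge1$. It satisfies $\hat\eta_{T}\le1+\beta_{0}$. Define points backward by
\[
 x_{T+1}=\bar x_{0},\qquad x_{t}=\frac{x_{t+1}+\hat\eta_{t}c\mathbf{1}}{1-\hat\eta_{t}/2}\qquad(t=T,\dots,0).
\]
Both coordinates of $x_{T}$ exceed $c-A>A$, and those of the earlier points are larger. Thus $x_{0},\dots,x_{T}\in\mathcal{Q}$. By induction, HD started at $(x_{0},\eta_{0})$ has $\eta_{t}=\hat\eta_{t}$ for $t\le T$ and visits $x_{1},\dots,x_{T+1}$.

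Since $\|g_{T+1}\|\le c\le\|g_{T}\|$, we have $|\psi(g_{T},g_{T+1})|\le1$. Hence $|\eta_{T+1}-1|\le3\beta_{0}<r^{2}$. The state at time $T+1$ therefore satisfies the hypothesis of \eqref{eq:trap} for the shifted schedule. The conditions on the state are strict inequalities, and none of $g_{0},\dots,g_{T+1}$ vanishes. By continuity, the same is true for all initial points near $x_{0}$.
\hfill\qedsymbol

\subsection{Proof of Proposition~\ref{prop:diverge}}

Assume $(1-\beta)\kappa>2$. In one dimension, \eqref{eq:M} multiplies the learning rate by $1+\beta$ if $x_{t+1}$ and $x_{t}$ have the same sign, and by $1-\beta$ otherwise. We discard $x_{0}=0$, as well as the countably many $\eta_{0}$ for which $\eta_{0}(1+\beta)^{i}(1-\beta)^{j}\in\{1,1/\kappa\}$ for some integers $i,j\ge0$. Then no iterate vanishes.

Every remaining run reaches a state with $x_{t}<0$ and $1<\eta_{t}<1+\beta$. Indeed, while $\eta_{t}>1$, the sign alternates and the learning rate decreases, so eventually $\eta_{t}<1$. If $x_{t}>0$ at that time, the learning rate increases only until it exceeds $1/\kappa$. The iterate then becomes negative, with the learning rate still below $1$. From there the iterate stays negative and the learning rate grows until it enters $(1,1+\beta)$.

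From then on, we record $s=\log\eta_{t}$ at the times when $x_{t}<0$. Put $a=\log(1+\beta)$ and $a'=-2\log(1-\beta)$. If $s<0$, the next iterate is negative, and $s$ becomes $s+a$. If $s>0$, the sign changes twice in a row, and $s$ becomes $s-a'$. This map is the rotation of $(-a',a)$ by $a$ modulo $a+a'$. Between two recorded times, $\log|x_{t}|$ increases by
\[
 F(s)=\log|1-e^{s}|+\mathbf{1}_{\{s>0\}}\log\big((1-\beta)e^{s}\kappa-1\big).
\]
The function $F$ is integrable, and
\[
 \int_{-a'}^{a}F(s)\,ds\ge\int_{-a'}^{a}\log|1-e^{s}|\,ds+a\log\big((1-\beta)\kappa-1\big).
\]
The right side is positive for large $\kappa$. By Birkhoff's ergodic theorem, the time averages of $F$ then converge to a positive limit on a set of $s$ of positive measure. For $x_{0}<0$ and $\log\eta_{0}$ in this set, $|x_{t}|\to\infty$ along the recorded times. At the other times $|x_{t}|\ge|x_{t+1}|/\kappa$, so the whole sequence diverges.

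Finally, let $\beta=m/n$ in lowest terms. If $a/a'$ were rational, we would have $(n+m)^{i}(n-m)^{j}=n^{i+j}$ for some integers $i,j\ge1$. This is impossible, because the left side is coprime to $n\ge2$. The rotation is therefore ergodic, and the limit is positive for almost every $s$. The first recorded value is one of countably many translates of $\log\eta_{0}$, so the exceptional values of $\eta_{0}$ form a null set.
\hfill\qedsymbol

\begin{thebibliography}{99}

\bibitem[Akaike(1959)]{akaike1959}
Akaike, H. (1959). On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. \emph{Annals of the Institute of Statistical Mathematics} 11, 1--16.

\bibitem[Almeida et~al.(1999)]{almeida1999}
Almeida, L.~B., T.~Langlois, J.~D. Amaral, and A.~Plakhov (1999). Parameter adaptation in stochastic optimization. In \emph{On-Line Learning in Neural Networks}, 111--134. Cambridge University Press.

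\bibitem[Baydin et~al.(2018)]{baydin2018}
Baydin, A.~G., R.~Cornish, D.~Mart\'inez Rubio, M.~Schmidt, and F.~Wood (2018). Online learning rate adaptation with hypergradient descent. In \emph{International Conference on Learning Representations}. arXiv:1703.04782.

\bibitem[Chu et~al.(2025a)]{chu2025a}
Chu, Y.-C., W.~Gao, Y.~Ye, and M.~Udell (2025a). Provable and practical online learning rate adaptation with hypergradient descent. In \emph{International Conference on Machine Learning}, PMLR 267, 10768--10800. arXiv:2502.11229.

\bibitem[Chu et~al.(2025b)]{chu2025b}
Chu, Y.-C., W.~Gao, Y.~Ye, and M.~Udell (2025b). Gradient methods with online scaling, Part II: Practical aspects. arXiv preprint.

\bibitem[Dai and Liao(2002)]{dai2002}
Dai, Y.-H. and L.-Z. Liao (2002). R-linear convergence of the Barzilai and Borwein gradient method. \emph{IMA Journal of Numerical Analysis} 22, 1--10.

\bibitem[Gao et~al.(2024)]{gao2024}
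Gao, W., Y.-C. Chu, Y.~Ye, and M.~Udell (2024). Gradient methods with online scaling. arXiv:2411.01803.

\bibitem[Gao et~al.(2025)]{gao2025}
Gao, W., Y.-C. Chu, Y.~Ye, and M.~Udell (2025). Gradient methods with online scaling, Part I: Theoretical foundations. arXiv preprint.

\bibitem[Goujaud et~al.(2023)]{goujaud2023}
Goujaud, B., A.~Taylor, and A.~Dieuleveut (2023). Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

\bibitem[Jacobs(1988)]{jacobs1988}
Jacobs, R.~A. (1988). Increased rates of convergence through learning rate adaptation. \emph{Neural Networks} 1, 295--307.

\bibitem[Kunstner et~al.(2023)]{kunstner2023}
Kunstner, F., V.~S. Portella, M.~Schmidt, and N.~Harvey (2023). Searching for optimal per-coordinate step-sizes with multidimensional backtracking. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Lessard et~al.(2016)]{lessard2016}
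Lessard, L., B.~Recht, and A.~Packard (2016). Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM Journal on Optimization} 26, 57--95.

\bibitem[Mart\'inez Rubio(2017)]{rubio2017}
Mart\'inez Rubio, D. (2017). \emph{Convergence Analysis of an Adaptive Method of Gradient Descent}. M.Sc. thesis, University of Oxford.

\bibitem[Nesterov(2004)]{nesterov2004}
Nesterov, Y. (2004). \emph{Introductory Lectures on Convex Optimization}. Kluwer.

\bibitem[Raydan(1993)]{raydan1993}
Raydan, M. (1993). On the Barzilai and Borwein choice of steplength for the gradient method. \emph{IMA Journal of Numerical Analysis} 13, 321--326.

\bibitem[Saad(2003)]{saad2003}
Saad, Y. (2003). \emph{Iterative Methods for Sparse Linear Systems} (2nd ed.). SIAM.

\bibitem[Sakai and Imaizumi(2026)]{sakai2026}
Sakai, M. and M.~Imaizumi (2026). Fast learning rate transfer in shallow linear networks at growing training horizons. arXiv:2609.35029.

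\bibitem[Sutton(1992)]{sutton1992}
Sutton, R.~S. (1992). Adapting bias by gradient descent: An incremental version of delta-bar-delta. In \emph{AAAI Conference on Artificial Intelligence}, 171--176.

\bibitem[Wang et~al.(2021)]{wang2021}
Wang, X., S.~Yuan, C.~Wu, and R.~Ge (2021). Guarantees for tuning the step size using a learning-to-learn approach. In \emph{International Conference on Machine Learning}. arXiv:2006.16495.

\bibitem[Wang et~al.(2026)]{wang2026}
Wang, Y., L.~Ballotta, R.~Carli, X.~Cao, and L.~Schenato (2026). Pursuing optimal stepsize in adaptive gradient-based quadratic optimization. arXiv:2608.03546.

\bibitem[Wu et~al.(2018)]{wu2018}
Wu, Y., M.~Ren, R.~Liao, and R.~Grosse (2018). Understanding short-horizon bias in stochastic meta-optimization. In \emph{International Conference on Learning Representations}. arXiv:1803.02021.

\bibitem[Yang and Yuan(2026)]{yang2026}
Yang, S. and Y.-X. Yuan (2026). The sharp worst-case asymptotic rate of the Barzilai--Borwein method in $\R^{d}$ and Hilbert spaces. arXiv:2608.07839.

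\bibitem[Zhang et~al.(2026)]{zhang2026}
Zhang, W., W.~Gao, Y.~Ye, and M.~Udell (2026). Stochastic gradient methods with online scaling. arXiv:2609.11751.

\end{thebibliography}

\end{document}
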